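\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\title{On lower bounds for ordered completion of a term equation system
that ground saturation decides in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\PROone}{\textit{PRO1}}
\newcommand{\PRO}{\textit{PRO3}}
\newcommand{\bh}{\overline{\#}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}[1]{\leftrightarrow^{*}_{#1}}
\newcommand{\pr}{\noindent{\bf Proof.\ }}
\newcommand{\epr}{\hfill$\Box$\medskip}

\newtheorem{tet}{Theorem}[section]
\newtheorem{lem}[tet]{Lemma}
\newtheorem{cor}[tet]{Corollary}
\newtheorem{df}[tet]{Definition}
\newtheorem{exa}[tet]{Example}
\newtheorem{ques}[tet]{Open Question}

\begin{document}
\maketitle

\begin{abstract}
We construct a finite length-preserving term equation system, over unary
symbols and one constant, on which V\'agv\"olgyi's procedure \PRO{}
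decides every instance of the ground word problem in polynomial time. We
prove two lower bounds for completing it. They hold for every reduction
order, and they allow finitely many new symbols defined by terms. First,
for every equivalent ground convergent set of equations, it is
undecidable whether a given pair of terms unifies with one of its
equations after the definitions are unfolded. In particular, no such set
is finite. Second, ground convergence on the terms of unfolded length at
most $\ell$ already requires $2^{\Omega(\ell)}$ equations and symbols in
total.
\end{abstract}

\noindent
Keywords: term equation systems; ground word problem; ordered
completion; equality saturation; lower bounds

\section{Introduction}

A term equation system (TES) over unary symbols and one constant is called
length-preserving if each of its equations has the form
$u(x)\approx v(x)$, where $u$ and $v$ are words of the same length. Its
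equivalence classes are finite, so its ground word problem is decidable.
We compare two ways of deciding it.

The first way is procedure \PRO{} of V\'agv\"olgyi \cite{vag}. Given
ground terms $p$ and $q$, it collects the ground instances of the
equations that apply to terms already known to be equivalent to $p$ or to
$q$, closes them under congruence, and iterates. This kind of computation
is now called equality saturation \cite{swz}. The second way is
Knuth-Bendix completion, which looks for a convergent system and then
compares normal forms.

V\'agv\"olgyi compared the two on examples. In the last open question of
\cite{vag} he asked for an instance on which his procedures halt and no
version of completion does. To answer this, it is not enough to show that
there is no equivalent finite convergent rewrite system, because
completion has several ways around that obstacle.

\begin{itemize}
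\item It may keep an equation unoriented and use its decreasing instances
with respect to some reduction order \cite{bdp,mn}.
\item It may introduce new symbols that abbreviate terms \cite{kn}.
\item It may represent infinitely many equations by a finite scheme for
which unification is decidable \cite{hg}.
\item For a length-preserving TES, it may discard all equations longer
than $p$ and $q$.
\end{itemize}

We construct one TES on which the first three ways fail, even when they
are combined, and on which the fourth takes exponential time, even when it
is combined with the first two.

We say that a set $S$ of valid equations \emph{supports a complete system}
if some of its ground instances can be oriented into a terminating system
with one normal form in each equivalence class. The choice of the
instances is arbitrary and need not be computable. The precise definitions
are in Section~\ref{prel}.

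\begin{tet}\label{main}
There is a finite length-preserving TES $E$ over a ranked alphabet
$\Sigma$ with the following properties. In (b) and (c), $\Delta$ is any
finite extension of $\Sigma$ by definitions, and $S$ is any set of valid
equations over $\Delta$.
\begin{itemize}
\item[(a)] \PRO{} halts on $E,p,q$ for all ground terms $p,q$, in time
polynomial in their size.
\item[(b)] If $S$ supports a complete system, then the unification problem
of the unfolding of $S$ is undecidable. If, in addition, no symbol of
$\Delta$ is defined by a variable, then the unification problem of $S$
itself is undecidable.
\item[(c)] There is a constant $\ell_0$, depending only on $E$, such that
for $\ell\geq\ell_0$ the following holds. If $S$ supports a system that is
complete up to length $\ell$, then $|\Delta|+|S|\geq 2^{\ell/7}$.
\end{itemize}
\end{tet}

Parts (a) and (b) answer V\'agv\"olgyi's question for the basic, the
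improved, and the unfailing completion procedures, with a TES on which
\PRO{} always halts. The bound in (c) is optimal up to the constant in the
exponent. We make no claim about rewriting modulo equations, or about the
goal-directed procedure of \cite{lyn}, which may stop without producing a
complete system.

The closest earlier results concern ordinary string rewriting, where every
instance of a rule is used. Kapur and Narendran \cite{kn} showed that
$aba\approx bab$ has no equivalent finite convergent system, although it
has one after a new symbol is added. Squier \cite{squ} found finitely
presented monoids with decidable word problem for which no change of
generators helps. Katsura and Kobayashi \cite{kk} found further examples
by combinatorial arguments; see \cite{cgm} for the length-preserving case.
Kobayashi \cite{kob} and Otto, Katsura, and Kobayashi \cite{okk} gave
examples that also exclude certain infinite systems, by showing that there
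is no regular, or no context-free, set of normal forms. Sattler-Klein
\cite{sk} showed that completion with a length-lexicographic order can
generate rules that encode any recursively enumerable set.

These arguments do not carry over to our setting. The normal forms of
ordered rewriting with finitely many equations depend on the order, and
are not described by finitely many forbidden factors. Squier's homological
condition also fails. Brittenham, Hermiller, and Johnson \cite{bhj} showed
that Stallings' group, which is not of type $FP_3$, has a bounded complete
prefix-rewriting system. Read from right to left, this is a complete
system supported by finitely many equations.

Our argument is as follows. Under innermost rewriting, a rule is applied
at the root only when the arguments are in normal form. The terms that we
consider carry a number, called the key, which can be changed only after a
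counter machine has halted. A symbol at the root can be switched only when
the key has one particular value. We arrange that more values are needed
than the normal forms of the arguments can supply. Hence some single rule
must bridge two keys, and a short prefix of that rule certifies that the
machine halts. Letters that travel between the two ends of a word already
occur in the examples of \cite{kk}. The simulation of a deterministic
machine by symmetric equations goes back to Post \cite{post}.

Section~\ref{prel} fixes the notation. In Section~\ref{root} we describe
what a complete system does at the root of a term. In Section~\ref{sys} we
construct $E$. We prove part (a) in Section~\ref{poly}, and parts (b) and
(c) in Section~\ref{low}. In Section~\ref{comp} we apply the bounds to
completion procedures and discuss their sharpness. Section~\ref{conc}
lists open questions.

\section{Preliminaries}\label{prel}

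We use the standard notions of term rewriting as in \cite{bn}.

\medskip\noindent
{\bf Words as terms.}
Let $A$ be a finite alphabet, and let $\Sigma$ consist of the letters of
$A$, as unary symbols, and the constant $\$$. We identify the ground term
$w\$$ with the word $w\in A^*$. Thus the first letter is the root, and the
subterms are the suffixes. The length of $w$ is $|w|$. We write
$u\approx v$ for $u(x)\approx v(x)$. Throughout, $E$ is a finite
length-preserving TES over $\Sigma$, and $\sim$ stands for $\conv{E}$. A
\emph{conversion} is a sequence of applications of equations of
$E\cup E^{-1}$.

\medskip\noindent
{\bf Procedure \PRO.}
We recall Section 5 of \cite{vag} for such a TES. On input $p,q$, the
procedure constructs ground TESs $P_i$ and equivalent reduced ground
rewrite systems $R_i$, $i\geq 1$. The system $P_1$ consists of the ground
instances $lt\approx rt$ of the equations $l\approx r$ of $E\cup E^{-1}$
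such that $lt$ is a subterm of $p$. The system $P_{i+1}$ consists of $R_i$
and of the instances $lt\approx rt$ such that
\begin{itemize}
\item $t$ is an irreducible subterm of a rule of $R_i$ or of the
$R_i$-normal form of $p$,
\item $lt$ is a subterm of some $w$ with $w\conv{P_i}p$, and
\item $lt\conv{P_i}rt$ does not hold.
\end{itemize}
The second condition is decided by a graph search on the subterms named in
the first, see Section 3 of \cite{vag}. The system $R_i$ is computed by
Snyder's polynomial time algorithm \cite{sny}. It chooses a representative
for the $\conv{P_i}$-class of each subterm of $P_i$, and its rules have
the form $f(t)\to t'$ with $f\in A$ and representatives $t,t'$.

The systems $Q_i$ are constructed from $q$ in the same way. In step $i$
the procedure answers `yes' if $p\conv{P_i\cup Q_i}q$. Otherwise it
answers `no' if $i\geq2$ and no instance was added in forming $P_i$, or
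none was added in forming $Q_i$. Its answers are correct \cite{vag}.

\medskip\noindent
{\bf Extensions by definitions.}
An \emph{extension by definitions} is a finite ranked alphabet
$\Delta\supseteq\Sigma$ in which each symbol $f$ of rank $m$ has a
\emph{defining term} over $\Sigma$ with variables among $x_1,\dots,x_m$.
The symbols of $\Sigma$ define themselves. A defining term has the form
$v(x_i)$ or $v\$$, and we call $v$ a \emph{defining word}. The
\emph{unfolding} $\hat t$ of a term $t$ over $\Delta$ is obtained by
replacing each symbol by its defining term. Unfolding commutes with
substitution. We unfold pairs and sets of pairs componentwise.

An equation over $\Delta$ is \emph{valid} if $\hat l\sim\hat r$ for each
of its ground instances $l\approx r$. All consequences of $E$ and of the
definitions are valid.

\medskip\noindent
{\bf Complete systems.}
The following notions do not refer to an order.

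\begin{df}{\em
A possibly infinite set $R$ of valid ground rules over $\Delta$ is
\emph{complete up to length} $\ell$ if
\begin{itemize}
\item $\to_R$ is terminating, and
\item any two irreducible ground terms whose unfoldings are equivalent and
have length at most $\ell$ are equal.
\end{itemize}
It is \emph{complete} if it is complete up to every length. A set $S$ of
valid equations \emph{supports} $R$ if every rule of $R$ is an instance of
an equation of $S\cup S^{-1}$.
}\end{df}

For example, let $S$ be equivalent to $E$ together with the definitions,
and let $S$ be ground convergent for ordered rewriting with a reduction
order $>$. Then the ground instances $l\to r$ of $S\cup S^{-1}$ with $l>r$
form a complete system supported by $S$.

The \emph{unification problem} of a set $S$ of equations is the following.
Given a pair $(t,t')$ of terms, does it have a common ground instance with
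some pair $(l,r)\in S$? For finite $S$ this is decidable by syntactic
unification.

\section{Rewriting at the root}\label{root}

Let $R$ be complete up to length $\ell$. For a word $w$ with
$|w|\leq\ell$, let $w^*$ be the unfolding of the normal form of $w$. Then
$w^*\sim w$, and $w^*$ depends only on the $\sim$-class of $w$. Moreover,
the normal form of every ground term $t$ with $\hat t=w$ unfolds to $w^*$.

\begin{lem}\label{rootlem}
Let $k\geq1$, and let $Z$ be a $\sim$-class of words of length greater
than $k$ and at most $\ell$. Assume that no defining word longer than $k$
is a prefix of a word of $Z$. Then for each $z\in Z$ there are words
$$z=z_0,\ z_0',\ z_1,\ z_1',\ \dots,\ z_m,\ z_m'=z^*$$
in $Z$ such that
\begin{itemize}
\item[(i)] for $0\leq i\leq m$, we have $z_i=v_iy_i$ and $z_i'=v_iy_i^*$
for some words $v_i,y_i$ with $1\leq|v_i|\leq k$, and
\item[(ii)] for $1\leq i\leq m$, the pair $(z_{i-1}',z_i)$ is the
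unfolding of a rule of $R$.
\end{itemize}
\end{lem}
\pr
The union of $\to_R$ and the passage to a proper subterm is well founded.
By induction along it, we prove the statement for $z=\hat t$, where
$t=f(t_1,\dots,t_n)$ is any ground term over $\Delta$ with $\hat t\in Z$.

The defining term of $f$ is not ground, since otherwise its defining word
would be $\hat t$, which is longer than $k$. So it is $v(x_i)$ for some
$i$, and $\hat t=v\hat t_i$ with $|v|\leq k$. If $v$ is empty, then we
apply the induction hypothesis to $t_i$.

Otherwise let $t'$ be obtained from $t$ by reducing all arguments to
normal form. Its unfolding is $z_0'=v(\hat t_i)^*$. If $t'$ is
irreducible, then $z_0'=z^*$ and we take $m=0$. If not, then $t'$ is
reducible at the root, so $R$ contains a rule $t'\to t''$. We continue
with the sequence that the induction hypothesis gives for $t''$.
\epr

\section{The term equation system}\label{sys}

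We first define a graph of configurations, and then we encode it by words.

\subsection{Configurations}

Fix a deterministic two-counter machine $M_0$ such that the set
$$L=\{\,j\geq0\mid M_0\mbox{ halts when started with the counters }(j,0)\,\}$$
is undecidable \cite{min}. We turn it into a machine $M$ that preserves
the sum of its counters. The counters of $M$ are numbered $4,\dots,8$, and
their values are $n_4,\dots,n_8$. There are two kinds of instructions,
both leading from a state $s$ to a state $s'$.
\begin{itemize}
\item A \emph{zero test} $(s,i,s')$, where $i\in\{4,5,6,8\}$, applies if
$n_i=0$.
\item A \emph{transfer} $(s,i\to i',s')$, where $\{i,i'\}$ is $\{4,5\}$,
$\{6,7\}$, or $\{7,8\}$, applies if $n_i>0$. It moves one unit from
counter $i$ to counter $i'$.
\end{itemize}

Starting in its initial state $s_0$, the machine $M$ tests the counters
$5$, $6$, and $8$ for zero, and gets stuck if a test fails. Then, until
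$n_4=0$, it repeats a transfer $4\to5$ followed by a transfer $7\to6$.
Then it simulates $M_0$ on the counters $6$ and $8$. An increment takes a
unit from counter $7$, and a decrement returns one. The machine gets stuck
if it needs a unit from counter $7$ and there is none. When $M_0$ halts,
$M$ is in its final state $s_f$, which has no instruction.

At most one instruction applies at any time, and the following hold.
\begin{itemize}
\item[(M1)] If a run leads from $s_0$ to $s_f$, then $n_4+n_5\in L$, and
the run contains a zero test of counter $8$.
\item[(M2)] If $j\in L$, then for some $N$ the run from $s_0$ with the
counters $(j,0,0,N,0)$ reaches $s_f$.
\end{itemize}

We add four states $T_0,T_1,T_2,T_3$ and the counters $0,1,2,3,9$. A
\emph{configuration} is a tuple $(s;n_0,\dots,n_9)$ of a state and ten
nonnegative integers. It is \emph{locked} if its state is some $T_i$. Its
\emph{key} is $n_3$. Its \emph{debt} $\delta$ is $i$ if the state is
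$T_i$, and $0$ otherwise. There are four kinds of \emph{moves}.
\begin{itemize}
\item A \emph{transport move} leads from $T_0$ to $T_3$ and moves a unit
from counter $0$ to counter $1$, or it leads from $T_i$ to $T_{i-1}$,
$1\leq i\leq3$, and moves a unit from counter $1$ to counter $2$.
\item A \emph{lock move} leads from $s_0$ to $T_0$. It requires $n_2=0$.
\item A \emph{key move} moves a unit from counter $1$ to counter $3$. It
requires $n_2=0$ and the state $s_f$, which it keeps.
\item A \emph{machine move} executes an instruction of $M$.
\end{itemize}
We regard the moves as the edges of a graph. A \emph{path} may traverse
each of them in either direction. By inspection, the three numbers
\begin{equation}\label{inv}
3n_0+n_2+\delta,\qquad n_0+n_1+n_2+n_3,\qquad n_4+n_5
\end{equation}
are constant along a path, and so is $n_9$.

\begin{lem}\label{keylem}
Assume that a path joins a locked configuration to a configuration with a
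different key. Then $n_4+n_5\in L$, and the path contains a zero test of
counter $8$.
\end{lem}
\pr
Follow the path from its locked end. Take the first key move and the last
lock move before it. Between them, machine moves join a configuration $C$
with state $s_0$ to a configuration $C'$ with state $s_f$. Delete cycles
from this part, so that it becomes a simple path.

No instruction applies to $C'$, so the last move of the simple path is
directed towards $C'$. At most one instruction applies to any
configuration, so the move before it is also directed towards $C'$, and so
on. Hence the simple path is the run of $M$ from $C$. Now (M1) and
(\ref{inv}) give the statement.
\epr

\begin{lem}\label{levellem}
Fix $D,j,N\geq0$, and let $C_m=(s_0;m,0,0,D,j,0,0,N,0,0)$ for $m\geq 0$.
Let $C$ be joined to $C_n$ by a path.
\begin{itemize}
\item[(i)] If $n_0<n$ in $C$, then $C$ is locked.
\item[(ii)] If we decrease counter $0$ of $C$ by $g$, where
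$0\leq g\leq n_0$, then the result is joined to $C_{n-g}$ by a path.
\end{itemize}
\end{lem}
\pr
Take a simple path from $C_n$ to $C$. Before its first lock move, if there
is one, it has only key moves and machine moves. These do not involve
counter $0$.

At most one transport move leads to any locked configuration. None leads
to a configuration with state $T_0$ and $n_2=0$, and these are the only
locked configurations incident with a lock move, each with exactly one.
Hence after a lock move a simple path can continue only by transport moves
in the forward direction. This proves (i).

It also shows that $n_0$ never increases along the path. No move requires
counter $0$ to be zero. So we may subtract $g$ from $n_0$ along the whole
path, which proves (ii).
\epr

\subsection{Equations}

The alphabet $A$ consists of
\begin{itemize}
\item the \emph{units} $a,b$, the \emph{separators} $\#_1,\dots,\#_9$, and
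a barred copy of each of them;
\item the \emph{heads} $T_0,\dots,T_3$, which have \emph{region} $1$, and
the heads $[s,i]$ of region $i$, for each state $s$ of $M$ and
$1\leq i\leq8$;
\item the \emph{switches} $c_0,d_0,c_1,d_1$.
\end{itemize}
Barred units and barred separators are also called units and separators.
The TES $E$ consists of the following equations, where $e$ ranges over
$\{a,b\}$.
$$
\begin{array}{lll}
\mbox{(E1)} & h\,e\approx\bar e\,h & \mbox{for each head }h,\\[1mm]
 & [s,i]\,\#_{i+1}\approx\bh_{i+1}\,[s,i+1]
 & \mbox{for each state $s$ of $M$ and }1\leq i\leq7,\\[2mm]
\mbox{(E2)} & \bar e\,\bh_1T_0\approx\bh_1T_3\,e, & \\[1mm]
 & \bar e\,T_i\,\#_2\approx T_{i-1}\#_2\,e & \mbox{for }1\leq i\leq3,\\[2mm]
\mbox{(E3)} & [s_0,1]\,\#_2\#_3\approx T_0\,\#_2\#_3, & \\[2mm]
\mbox{(E4)} & \bar e\,\bh_2[s_f,2]\,\#_3\approx\bh_2[s_f,2]\,\#_3\,e, & \\[2mm]
\mbox{(E5)} & \bh_i[s,i]\,\#_{i+1}\approx\bh_i[s',i]\,\#_{i+1}
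 & \mbox{for each zero test }(s,i,s'),\\[1mm]
 & \bar e\,[s,i]\,\#_{i+1}\approx[s',i]\,\#_{i+1}\,e
 & \mbox{for each transfer }(s,i\to i+1,s'),\\[1mm]
 & [s,i]\,\#_{i+1}\,e\approx\bar e\,[s',i]\,\#_{i+1}
 & \mbox{for each transfer }(s,i+1\to i,s'),\\[2mm]
\mbox{(E6)} & c_0\,\bh_1T_0\,\#_2\approx d_0\,\bh_1T_0\,\#_2, & \\[1mm]
 & c_1\,\bh_1T_0\,e\,\#_2\approx d_1\,\bh_1T_0\,e\,\#_2. &
\end{array}
$$
Clearly $E$ is finite and length-preserving.

A \emph{code word} of \emph{type} $(i_1,i_2)$, where
$0\leq i_1\leq i_2\leq9$, is obtained as follows. Take a word
$$u_{i_1}\,\#_{i_1+1}\,u_{i_1+1}\cdots\#_{i_2}\,u_{i_2}
\qquad\mbox{with all }u_i\in\{a,b\}^*.$$
Insert one head of some region $i$, $i_1\leq i\leq i_2$, into $u_i$,
possibly at an end of $u_i$. Then bar all letters to the left of the head.

The \emph{background} of the code word is $u_{i_1}\cdots u_{i_2}$. Its
configuration consists of the state of the head and the numbers
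$n_i=|u_i|$, where $n_i=0$ for the missing indices. A code word of type
$(0,9)$ is \emph{full}. We apply the words `locked' and `key' to a code
word, and to a switch followed by a code word, through the configuration.

The equations (E1) move the head and keep the configuration. The equations
(E2), (E3), (E4), and (E5) perform the transport, lock, key, and machine
moves, respectively.

\begin{exa}{\em
For every word $y$, the equations (E1), (E2), and (E6) give
$$c_0\,\bar a\,\bh_1T_0\,ba\,\#_2\#_3\,y
\ \sim\ c_0\,\bh_1T_3\,aba\,\#_2\#_3\,y
\ \sim\ c_0\,\bh_1T_0\,\#_2\,aba\,\#_3\,y
\ \sim\ d_0\,\bh_1T_0\,\#_2\,aba\,\#_3\,y.$$
In general, a cycle of four transport moves takes one unit from counter
$0$ and two units from counter $1$, and puts them on counter $2$. Thus,
starting in the state $T_0$ with $n_1=2n_0+\eps$, where $\eps\in\{0,1\}$,
we can replace a switch $c_\eps$ in front of the code word by $d_\eps$.
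\hfill$\Box$
}\end{exa}

We also have to deal with words that are not code words. The \emph{zone}
of an occurrence of a head in a word is the longest factor that contains
this occurrence and is a code word. It is well defined, because the
conditions on the two sides of the head are independent. A factor that is
a code word of type $(i_1,i_2)$ is a zone if and only if it is not
preceded by $\bar a$, $\bar b$, or $\bh_{i_1}$, and not followed by $a$,
$b$, or $\#_{i_2+1}$.

Distinct zones are disjoint, since a zone has barred letters to the left
of its head and unbarred letters to the right. We cut a word into
\emph{blocks}. A block is a zone, together with the switch immediately
before it if there is one, or else a single remaining letter.

\begin{lem}\label{zonelem}
\begin{itemize}
\item[(i)] Each application of an equation of $E\cup E^{-1}$ takes place
inside one block. It preserves the positions of all blocks, and the
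positions, types, and backgrounds of all zones. The configuration of each
zone stays the same or changes by one move. A switch can change only from
$c_\eps$ to $d_\eps$ or back, by (E6).
\item[(ii)] Two full code words are equivalent if they have the same
background and their configurations are joined by a path.
\end{itemize}
\end{lem}
\pr
(i) An equation (E6) changes only the switch in front of a zone. The two
sides of any other equation are code words of the same length, type, and
background. So an occurrence of one side lies in the zone of its head.
Replacing it by the other side turns that zone into a code word of the
same length, type, and background.

The letters next to this code word have not changed, so it is again a
zone. Its first letter is barred or a head, and its last letter is
unbarred. Hence no neighbouring zone can grow into it. The effect on the
configuration is read off from the equations.

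(ii) By (E1), a head $T_i$ can go to every place in region $1$, and the
head of a state of $M$ can go to every place in the regions $1,\dots,8$.
So full code words with the same background and configuration are
equivalent. Each move, in either direction, is performed by one of
(E2)--(E5) once the head is in the right place.
\epr

\section{The running time of procedure \PRO}\label{poly}

We now prove part (a) of Theorem~\ref{main}.

\begin{tet}\label{polythm}
\PRO{} halts on $E,p,q$ in time polynomial in $|p|+|q|$.
\end{tet}
\pr
We bound the work on the side of $p$; the side of $q$ is symmetric. If $p$
is empty, then all $P_i$ are empty. Otherwise let $B_1,\dots,B_m$ be the
blocks of $p$. By Lemma~\ref{zonelem}(i), a word equivalent to $B_j$ is
determined by its switch, its head, and the positions of the head and of
at most nine separators. So there are $O(|p|^{10})$ such words.

Let $W$ be the set of the words $yB_{j+1}\cdots B_m$, where
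$1\leq j\leq m$ and $y$ is a suffix of a word equivalent to $B_j$. Let $G$
be the set of the ground equations
\begin{equation}\label{geq}
l\,y\,B_{j+1}\cdots B_m\approx r\,y\,B_{j+1}\cdots B_m,
\end{equation}
where $l\approx r$ is in $E\cup E^{-1}$ and $ly$ is a suffix of a word
equivalent to $B_j$. Both sets have $O(|p|^{11})$ elements.

Let $H\subseteq G$, let $w\conv{H}p$, and let $B_1',\dots,B_m'$ be the
blocks of $w$. Then $B_j'\sim B_j$ for each $j$. Moreover,
\begin{equation}\label{tail}
B_{i+1}'\cdots B_m'\conv{H}B_{i+1}\cdots B_m\qquad\mbox{for each }i.
\end{equation}
Indeed, an application of (\ref{geq}) with $j\leq i$ leaves the last $m-i$
blocks unchanged, and one with $j>i$ is an $H$-step on the suffix formed
by these blocks.

By (\ref{tail}), every subterm of $w$ is $H$-equivalent to an element of
$W$. Now let $lt$ be a subterm of $w$, where $l\approx r$ is in
$E\cup E^{-1}$. The occurrence of $l$ lies in one block $B_j'$, so
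$t=yB_{j+1}'\cdots B_m'$, where $ly$ is a suffix of $B_j'$. By
(\ref{tail}), adding $lt\approx rt$ to $H$ generates the same congruence
as adding the equation (\ref{geq}).

By induction on $i$, there are sets
$H_1\subseteq H_2\subseteq\cdots\subseteq G$ such that $P_i$ is equivalent
to $H_i$. A step that adds an instance to $P_i$ strictly enlarges the
congruence. Hence \PRO{} halts after at most $|G|+2$ steps.

Again by induction on $i$, every subterm of $P_i$ or $R_i$ is a subterm of
some $w$ with $w\conv{P_i}p$. The same is true for the subterms of the
$R_i$-normal form of $p$. So all these terms have length at most $|p|$,
and they lie in at most $|W|$ classes of $\conv{P_i}$. Thus $R_i$ has at
most $|A||W|$ rules, and at most $2|E||W|$ instances are examined in
forming $P_{i+1}$. Therefore each step takes polynomial time.
\epr

\begin{exa}{\em
Let $p=(T_0a)^m$ and $q=(T_1a)^m$, $m\geq1$. Their classes are
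$\{T_0a,\bar aT_0\}^m$ and $\{T_1a,\bar aT_1\}^m$. The breadth-first
procedure \PROone{} of \cite{vag} answers `no' only after it has listed
one of these classes. So \PROone{} needs exponential time on $E$.
\hfill$\Box$
}\end{exa}

\section{Lower bounds for complete systems}\label{low}

Throughout this section, $k\geq1$ is an integer and $D=4k+1$. For
$k\leq n\leq2k$ and $\eps\in\{0,1\}$, let
$$\kappa(n,\eps)=D-2n-\eps.$$
These are $2k+2$ distinct nonnegative integers, all smaller than $D$.

A word is \emph{$(n,\eps,j)$-proper} if it consists of $c_\eps$ or
$d_\eps$ followed by a full code word whose configuration satisfies
\begin{equation}\label{proper}
3n_0+n_2+\delta=3n,\qquad n_0+n_1+n_2+n_3=n+D,\qquad n_4+n_5=j.
\end{equation}
Its \emph{front} is its prefix that ends with the sixth separator.

\begin{df}{\em
A pair $(u,v)$ of words is \emph{decisive for} $j$ if there are $n$ and
$\eps$ as above such that $u$ and $v$ are $(n,\eps,j)$-proper, the key of
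$u$ is not $\kappa(n,\eps)$, and at least one of the following holds:
\begin{itemize}
\item $u$ and $v$ have different first letters;
\item $v$ is locked and has the key $\kappa(n,\eps)$.
\end{itemize}
}\end{df}

We first show that the fronts of a decisive pair certify halting, whatever
words follow them.

\begin{lem}\label{sound}
Let $(u,v)$ be decisive for $j$, and let $\alpha$ and $\beta$ be the
fronts of $u$ and $v$. Assume that $\alpha y\sim\beta y'$ for some
$y,y'\in A^*$. Then $j\in L$, and every conversion from $\alpha y$ to
$\beta y'$ uses an equation that contains $\#_9$.
\end{lem}
\pr
Fix such a conversion. Each of its words starts with $c_\eps$ or $d_\eps$.
We choose a word $z$ in it as follows.

{\em Case 1:} $u$ and $v$ have different first letters. Let $z$ be a word
to which (E6) is applied at the first position.

{\em Case 2:} otherwise. Let $z=\beta y'$. Since $v$ is locked, its head
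lies in $\beta$.

In both cases a zone of $z$ starts at the second letter, and this zone is
locked. By Lemma~\ref{zonelem}(i), every word of the conversion has a zone
at the same positions. The configurations of these zones form a path.

Consider this zone in $\alpha y$. If $\alpha$ contains a head, then
$\alpha$ without its first letter is a code word, and so it lies in the
zone. If $\alpha$ contains no head, then the zone reaches beyond $\alpha$.
In that case the head of the zone and the head of $u$ both have a region
$i\geq6$, so both debts are $0$. Either way, the zone has the same debt
and the same values $n_0,\dots,n_5$ as $u$. Hence its key is not
$\kappa(n,\eps)$. By (\ref{inv}), the whole path satisfies (\ref{proper}).

The zone of $z$ has the key $\kappa(n,\eps)$. In Case 2 this is read off
from $\beta$. In Case 1 we have $n_0=0$, $n_1=\eps$, and $\delta=0$, so
(\ref{proper}) gives $n_2=3n$ and $n_3=D-2n-\eps$.

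By Lemma~\ref{keylem}, $j\in L$, and the conversion performs a zero test
of counter $8$. The equation of this test contains $\#_9$.
\epr

Next we show that a complete system contains a decisive pair. Let
$j\in L$, and let $N$ be as in (M2). Choose words
$$\omega\in\{a,b\}^{2k}\qquad\mbox{and}\qquad\pi\in\{a,b\}^{D+j+N}.$$
For $1\leq m\leq2k$, let $\omega_m$ be the suffix of $\omega$ of length
$m$. Let $w_m$ be a full code word with the background $\omega_m\pi$ and
the configuration $C_m$ of Lemma~\ref{levellem}.

For $k\leq n\leq2k$ and $\eps\in\{0,1\}$, let $Z(n,\eps)$ be the
$\sim$-class of $c_\eps w_n$. By Lemma~\ref{zonelem}(i) and (\ref{inv}),
its words are $(n,\eps,j)$-proper, their background is $\omega_n\pi$, and
their configurations are joined to $C_n$. Since $n_9=0$, they end with
$\#_9$. Their length is greater than $k$ and at most $6k+j+N+12$.

\begin{lem}\label{exists}
Let $R$ be complete up to length $6k+j+N+12$. Assume that no defining word
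longer than $k$ is a prefix of a word of any $Z(n,\eps)$. Then some rule
of $R$ unfolds to a pair that is decisive for $j$ and whose two words lie
in one of the classes $Z(n,\eps)$.
\end{lem}
\pr
The full code words $w_1^*,\dots,w_{2k}^*$ have at most $2k$ different
keys. So we can choose $n$ and $\eps$ such that none of them has the key
$\kappa=\kappa(n,\eps)$. Let $Z=Z(n,\eps)$.

We first show that $d_\eps w_n\in Z$. Starting from $C_n$, run $M$ to the
state $s_f$. By key moves, take $2n+\eps$ units from counter $3$ to
counter $1$. Undo the run of $M$, make a lock move, and make $4n$
transport moves. Now the state is $T_0$, and $n_0=0$ and $n_1=\eps$. By
Lemma~\ref{zonelem}(ii) and (E6), we get $c_\eps w_n\sim d_\eps w_n$.

Hence one of these two words, call it $z$, does not have the same first
letter as $z^*$. Take the words $z_i=v_iy_i$ and $z_i'=v_iy_i^*$ that
Lemma~\ref{rootlem} gives for $z$. We claim that for each $i$,
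\begin{equation}\label{claim}
\mbox{if $z_i'$ has the key $\kappa$, then $z_i$ is locked and has the key $\kappa$.}
\end{equation}

{\em Case 1:} $v_i$ does not contain $\bh_1$. Then $v_i$ consists of a
switch and $g$ barred units, where $0\leq g\leq k-1$. The word $y_i$ is a
full code word with the background $\omega_{n-g}\pi$. By
Lemmas~\ref{levellem}(ii) and~\ref{zonelem}(ii), $y_i\sim w_{n-g}$. So
$z_i'=v_iw_{n-g}^*$ has the same key as $w_{n-g}^*$. Since
$1\leq n-g\leq2k$, this key is not $\kappa$.

{\em Case 2:} $v_i$ contains $\bh_1$. Then every word of $Z$ with the
prefix $v_i$ has $n_0<k\leq n$. By Lemma~\ref{levellem}(i), it is locked.
Put $v_i$ in front of a conversion from $y_i$ to $y_i^*$. We obtain a
conversion from $z_i$ to $z_i'$ through locked words, which therefore has
no key move. So $z_i$ is locked and has the same key as $z_i'$.

This proves (\ref{claim}). The word $z_0=z$ is not locked, so the key of
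$z_0'$ is not $\kappa$. If some $z_i'$ has the key $\kappa$, take the
least such $i$. Then $i\geq1$, and $(z_{i-1}',z_i)$ is decisive by
(\ref{claim}).

Assume now that no $z_i'$ has the key $\kappa$. The words $z_i$ and $z_i'$
have the same first letter, whereas $z$ and $z^*$ do not. So $z_{i-1}'$
and $z_i$ have different first letters for some $i$, and this pair is
decisive. In both cases the pair is the unfolding of a rule of $R$.
\epr

The next theorem is part (b) of Theorem~\ref{main}.

\begin{tet}\label{undec}
Let $\Delta$ be an extension by definitions, and let $S$ be a set of valid
equations over $\Delta$ that supports a complete system. Then the
unification problem of $\hat S$ is undecidable, even for pairs of the form
$(\alpha(x_1),\beta(x_2))$ with $\alpha,\beta\in A^*$. If no defining term
is a variable, then the unification problem of $S$ is undecidable as well.
\end{tet}
\pr
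Let $k$ be the greatest length of a defining word. For $j\geq0$, let $F_j$
be the set of the pairs of fronts of the pairs that are decisive for $j$.
Deleting all units after the front of a proper word changes neither its
front, nor its state, nor the values $n_0,\dots,n_5$. So it suffices to
consider proper words with $n_6=\cdots=n_9=0$. Hence $F_j$ is finite and
can be computed from $j$.

We claim that $j\in L$ if and only if, for some $(\alpha,\beta)\in F_j$,
the pair $(\alpha(x_1),\beta(x_2))$ has a common ground instance with an
equation of $\hat S\cup\hat S^{-1}$. If $j\in L$, then Lemma~\ref{exists},
with any $\omega$ and $\pi$, gives a rule whose unfolding is such an
instance. Conversely, a common ground instance has the form
$(\alpha y,\beta y')$. Since $S$ is valid, $\alpha y\sim\beta y'$. So
$j\in L$ by Lemma~\ref{sound}. Thus an algorithm for these unification
questions would decide $L$.

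Now assume that no defining term is a variable. For each word $\alpha$ we
construct a finite set $\Pi(\alpha)$ of linear terms over $\Delta$, whose
ground instances are exactly the ground terms $t$ such that $\alpha$ is a
prefix of $\hat t$. If $\alpha$ is empty, then $\Pi(\alpha)$ consists of
one variable. Otherwise we consider each $f\in\Delta$, with its defining
word $v$.
\begin{itemize}
\item If $\alpha$ is a prefix of $v$, then we take $f$ applied to distinct
variables.
\item If the defining term is $v(x_i)$ and $\alpha=v\alpha'$ with $\alpha'$
nonempty, then we take all terms with root $f$ whose $i$th argument is in
$\Pi(\alpha')$ and whose other arguments are new distinct variables.
\end{itemize}
In the second case $v$ is nonempty, so the recursion ends. We replace
$(\alpha(x_1),\beta(x_2))$ by the pairs in $\Pi(\alpha)\times\Pi(\beta)$,
with their two components renamed apart. Then the claim holds for $S$ in
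place of $\hat S$, with the same proof.
\epr

Finally we prove part (c). Here $\Delta$ may depend on $\ell$, and its
defining words may be arbitrarily long.

\begin{tet}\label{expo}
There is an $\ell_0$ such that the following holds for all
$\ell\geq\ell_0$. Let $\Delta$ be an extension by definitions, and let $S$
be a set of valid equations over $\Delta$ that supports a system complete
up to length $\ell$. Then $|\Delta|+|S|\geq2^{\ell/7}$.
\end{tet}
\pr
Fix one $j\in L$ and one $N$ as in (M2). Let
$k=\lfloor(\ell-j-N-12)/6\rfloor$. For all large $\ell$ we have $k\geq11$
and
$$2^{4k}\geq\frac{2^{k-10}}{k+1}\geq2^{\ell/7}.$$
So it suffices to show that $|\Delta|<2^{k-10}/(k+1)$ implies
$|S|\geq2^{4k}$.

We first choose $\omega$. Let $v$ be a defining word longer than $k$, and
assume that it is a prefix of a word of $Z(n,\eps)$. At most eleven
letters of $v$ are not units, so $v$ has at least $k-10$ units. The first
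$k-10$ of them, without bars, form a prefix of $\omega_n$. For fixed $v$
and $n$, this last condition holds for at most a fraction $2^{-(k-10)}$ of
all words $\omega$. There are at most $|\Delta|(k+1)<2^{k-10}$ pairs
$(v,n)$. Hence there is an $\omega$ for which the assumption of
Lemma~\ref{exists} on defining words holds for every $\pi$.

Now let $\pi$ be arbitrary. By Lemma~\ref{exists}, some equation
$l\approx r$ of $S\cup S^{-1}$ has a ground instance that unfolds to a
decisive pair $(u,u')$ in a class $Z(n,\eps)$. The equation is valid and
$E$ is length-preserving. So $\hat l$ and $\hat r$ are both ground, or
they contain the same variable. Let $\lambda$ and $\rho$ be the words
formed by their unary symbols. Then $\lambda\sim\rho$, and $u=\lambda y$
and $u'=\rho y$ for some word $y$.

Assume that $y$ is nonempty. The only $\#_9$ in $u$ is its last letter, so
$\lambda$ does not contain $\#_9$. All equations of $E$ preserve the
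number of occurrences of $\#_9$. Hence a conversion from $\lambda$ to
$\rho$ uses no equation that contains $\#_9$. Appending $y$, we obtain
such a conversion from $u$ to $u'$. This contradicts Lemma~\ref{sound}.

Thus $\lambda=u$ and $\rho=u'$. The backgrounds of both words end with
$\pi$, so the equation determines $\pi$. Therefore
$|S|\geq2^{D+j+N}\geq2^{4k}$.
\epr

\section{Comparison with completion procedures}\label{comp}

The basic and the improved completion procedures (Sections 7.1 and 7.2 of
\cite{bn}) and the unfailing completion procedure \cite{bdp} establish
that two terms are not equivalent by reaching a finite ground convergent
system. A finite set of equations has a decidable unification problem. So
Theorems~\ref{polythm} and~\ref{undec} give the following.

\begin{cor}
Add to $E$ the defining equations of any extension by definitions, and
choose any reduction order. None of these three procedures reaches a
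finite equivalent ground convergent system. Hence, whenever $p\not\sim q$,
none of them answers the instance $(p,q)$, while \PRO{} on $E,p,q$ answers
`no' in polynomial time.
\end{cor}

By Theorem~\ref{undec}, it does not help to represent infinitely many
equations by a finite scheme, as long as unification with the unfolded
equations is decidable. We spell out one case.

\begin{cor}
Let $B$ be a finite generating set of the monoid $A^*/{\sim}$, and let $U$
be a convergent string rewriting system over $B$ that presents this
monoid. Then neither $\{\,l\$r\mid(l,r)\in U\,\}$ nor
$\{\,l\$r^{\rm rev}\mid(l,r)\in U\,\}$ is an indexed language. In
particular, neither is context-free.
\end{cor}
\pr
We may assume that $B$ and $A$ are disjoint. Let $\varphi:B^*\to A^*$ and
$\psi:A^*\to B^*$ be morphisms that preserve the represented element.
Define each letter of $B$ by its image under $\varphi$. Let $S$ consist of
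$U$ and the rules $f\to\psi(f)$ for $f\in A$. The ground instances of $S$
form a complete system.

The unfolding of $(l,r)\in U$ has a common ground instance with
$(\alpha(x_1),\beta(x_2))$ if and only if $\varphi(l)y\in\alpha A^*$ and
$\varphi(r)y\in\beta A^*$ for some word $y$. We may take
$|y|\leq\max(|\alpha|,|\beta|)$. For each such $y$, these are effectively
regular conditions on $l$ and on $r$. Indexed languages are effectively
closed under intersection with regular languages, and their emptiness is
decidable \cite{aho}. So if either language were indexed, we could decide
the questions of Theorem~\ref{undec}.
\epr

A completion procedure can be made to halt on $E$ by discarding all
equations longer than $\ell=\max(|p|,|q|)$. If it lists its symbols and
equations one by one, and its result is complete up to length $\ell$, then
by Theorem~\ref{expo} it takes time $2^{\Omega(\ell)}$. This holds even if
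the order and the new symbols are chosen after $p$ and $q$ are known.

Both lower bounds are sharp in the following sense. Consider the ground
rules $w\to w'$, where $w'$ is the lexicographically least word equivalent
to $w$, and $w'\neq w$. They form a decidable complete system, whose
unification problem is recursively enumerable. Those with $|w|\leq\ell$
form a system that is complete up to length $\ell$ and has $2^{O(\ell)}$
rules.

The restriction to new symbols that are defined by terms cannot be
dropped. Bergstra and Tucker \cite{bt} showed that every computable
algebra generated by its constants is specified by a finite complete
rewrite system if arbitrary hidden operations are allowed. This applies to
the algebra of ground terms modulo $E$.

\section{Conclusion}\label{conc}

We constructed a finite length-preserving TES on which \PRO{} runs in
polynomial time. For every reduction order and every finite extension by
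definitions, its ground convergent completions have an undecidable
unification problem after unfolding. Its completions up to a given length
have exponential size.

Our proofs use that a complete system serves many goals at once. A single
goal requires only polynomially many ground rules, by
Theorem~\ref{polythm}. So a lower bound for a goal-directed procedure
would have to use the details of that procedure.

\begin{ques}
Is there a goal $(p,q)$ on which the goal-directed completion procedure of
\cite{lyn}, applied to $E$, gives no answer for any reduction order?
\end{ques}

\begin{ques}
Do parts (a) and (c) of Theorem~\ref{main} hold, with some positive
constant in place of $1/7$, for a TES that consists of a single
length-preserving equation?
\end{ques}

\end{document}
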